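\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}[1]{\mathbb I_{[#1]}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Error of the Permutation Trick in Budgeted Ad Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (2026) reduces the dimension of a Markov model of online advertising by reordering the impressions, so that users are served one session after another. We determine how much this can change the publisher's revenue. Suppose that impressions move at most $T$ places, that payments are at most $B$, and that bids respond to spending on a budget scale of at least $N$, with sensitivities that vary by a factor of at most $C>1$. In first-price auctions, the worst relative error over all traffic, horizons and numbers of advertisers is asymptotic to $\log C/\log(N/TB)$. If the price puts weight $\kappa>0$ on the second bid, the worst error tends to $\kappa$, and the reordering can reverse the sign of a reserve-price effect however large the budgets are. Both lower bounds hold with i.i.d.\ sessions and ergodic budgets. For first-price auctions, we also find how the error depends on the number of advertisers, and give an error bound that can be computed from auction logs.
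\end{abstract}

\section{Introduction}

A publisher who wants to know the long-term effect of a new reserve price needs a model of its users and advertisers. The model must be small enough to analyze, so it usually omits the order in which the page views of concurrent users reach the ad server. Does that order matter for revenue? Can it change which reserve price looks better?

\subsection{Interleaved sessions}

A Markov chain that follows every active user has a state space exponential in the number of users. Yu \cite{yu} avoids this with a \emph{permutation trick}: the impressions of each session are made consecutive, and the auctions are run again in the new order. The treatment effect and its confidence interval are then defined on the permuted chain. The justification is informal. Each impression moves only a short distance and costs little compared with a budget, so the budgets should evolve in nearly the same way. We ask how large the resulting error can be.

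\subsection{Amplification through budgets}

The direct effect of the permutation on a budget is indeed small, but competition can enlarge it. Consider a page that two advertisers share, so that their pacing keeps their bids equal. If the first bid is $C$ times as sensitive to spending as the second, then a shift of one dollar in the first budget is matched by a shift of $C$ dollars in the second. A row of such pages acts like a row of levers. After about $\log_C N$ of them, a shift of one payment has become a shift of order $N$.

Unequal sensitivities arise from ordinary bid shading. A first-price bidder with paced value $\alpha v$, facing a rival bid that is uniform on $[a,b]$, bids $(\alpha v+a)/2$ when this lies in $[a,b]$. The elasticity of this bid in $\alpha$ is between $1/2$ and $1$, depending on the page.

\subsection{Application to reserve prices}

The consequences depend on who pays for the amplification. In a first-price auction, every lever must carry about as much revenue as the whole row displaces, which limits the relative error to one over the number of levers. If losing bids affect prices, the last advertiser in the row can set the price of any number of pages without buying them. For example, we construct a second-price market with two concurrent users and three pages per session in which doubling the reserve price lowers revenue by about $11\%$. The permuted chain predicts a gain of about $33\%$.

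We give the model in Section~\ref{sec:model} and the results in Section~\ref{sec:error}. There are three contributions.
\begin{enumerate}
\item We prove a pathwise bound on the error. It needs no stationarity, and does not depend on the horizon or the number of advertisers.
\item We show that the bound is sharp, including its leading constant, inside the Markov model of \cite{yu}. Among mixtures of first and second price, only first price has a worst-case error that vanishes for large budgets.
\item We identify when the first-price error is much smaller than logarithmic: with few advertisers, with equal sensitivities, or with few close auctions.
\end{enumerate}

\section{Model}\label{sec:model}

\subsection{Budget dynamics}

There are $m$ advertisers and a sequence of pages $X_1,\ldots,X_n$, each carrying one impression. The remaining budget of advertiser $j$ has a ceiling, and we record its distance $D^j\ge0$ below that ceiling, called the \emph{deficit}. On page $X$ the advertiser bids $Y^j(X,D^j)\in[0,B]$. A page on which all bids are zero is \emph{blank}.

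Let $y_{(1)}\ge y_{(2)}$ be the two highest bids and $p=p(X)\ge0$ the reserve price. The impression goes to a highest bidder if $y_{(1)}>0$ and $y_{(1)}\ge p$, at the price
\[
(1-\kappa)\,y_{(1)}+\kappa\max(y_{(2)},p).
\]
Thus $\kappa=0$ is the first-price auction, and $\kappa=1$ is the second-price auction used in \cite{yu}. Ties may be broken in any way. If advertiser $j$ pays $a_t^j$ at step $t$ and then receives a replenishment $\zeta_t^j\in[0,B]$, its deficit becomes
\begin{equation}\label{eq:dyn}
D^j_{t+1}=(D^j_t+a^j_t-\zeta^j_t)^+.
\end{equation}

\begin{assumption}[Scale and sensitivity]\label{as:bids}
Each advertiser has a scale $N_j\ge N$. For each page $X$, the function $Y^j(X,\cdot)$ is either identically zero, or positive with
\[
\frac{D'-D}{N_j}\le\log\frac{Y^j(X,D)}{Y^j(X,D')}\le C\,\frac{D'-D}{N_j}\qquad(0\le D\le D').
\]
\end{assumption}

The case $C=1$ is multiplicative pacing with multiplier $e^{-D^j/N_j}$. With a constant reserve $p\in(0,B]$, a ceiling of $N_j\log(B/p)+B$ is never overdrawn, so $N_j$ measures the size of the budget.

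\subsection{The permuted run}

Let $T\ge1$, and let $\sigma$ be a permutation of $\{1,\ldots,n\}$ with $|\sigma(i)-i|\le T$ for all $i$. The \emph{original run} serves impression $i$ at step $i$, and the \emph{permuted run} serves it at step $\sigma(i)$. The runs have the same initial deficits and the same replenishments at each step. Their revenues are $R$ and $\tilde R$. Grouping by session is such a permutation when each session spans at most $T$ steps. We write
\[
\tau=\frac{8TB}{N},\qquad \delta_0=0,\qquad \delta_K=\tau\,(C+C^2+\cdots+C^K),
\]
so that $\delta_{K+1}=C(\delta_K+\tau)$. The large-budget assumption of \cite{yu} corresponds to small $\tau$.

\begin{remark}[Treatment-dependent traffic]
The pages and their number may be random, and may differ between treatments. We do require that the two runs see the same pages. Remark~\ref{re:feedback} shows that no bound is possible if the next page may depend on which ad won.
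\end{remark}

\subsection{Batch markets}

Our main lower bounds use the following special case of the Markov model of \cite{yu}.

\begin{definition}[Batch market]
Let $B=1$, let the initial deficits be zero, and give each advertiser a constant positive replenishment per step. Sessions have $L$ pages and are drawn i.i.d.\ from a finite list, in which an all-blank session has positive probability. They arrive in batches of $S$ concurrent users. The original run serves the users of a batch in round-robin order. The permuted run serves them one session after another.
\end{definition}

Here each impression moves at most $(S-1)(L-1)$ places. With a positive reserve the deficits are bounded, and a fixed number of blank batches returns them all to zero. By Doeblin's condition, both deficit chains, observed once per batch, are then uniformly ergodic.

\section{Approximation Error}\label{sec:error}

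\subsection{Main result: the worst-case error}

Let $\mathcal E_\kappa$ be the supremum of $1-\tilde R/R$ over all markets with zero reserve and $R>0$ that satisfy Assumption~\ref{as:bids}, and over all permutations as above. The supremum includes all $m$ and $n$. Replacing $\sigma$ by $\sigma^{-1}$ exchanges the runs, so it covers errors of both signs.

\begin{theorem}[Error of the permutation trick]\label{thm:main}
Fix $C>1$.
\begin{enumerate}
\item[(a)] As $T\to\infty$ and $N/(TB)\to\infty$,
\[
\mathcal E_0=(1+o(1))\,\frac{\log C}{\log(N/(TB))}.
\]
The upper bound holds uniformly in $T\ge1$.
\item[(b)] If $0<\kappa\le1$ and $T\ge2$, then $\mathcal E_\kappa\ge\kappa$ for every $N$. As $N/(TB)\to\infty$, we have $\mathcal E_\kappa\le\kappa+O(1/\log(N/(TB)))$.
\end{enumerate}
\end{theorem}

The upper bounds come from an inequality that also allows reserve prices. Let $M(\delta)$ be the revenue of the original run from impressions whose winning bid is less than $e^\delta$ times the reserve.

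\begin{theorem}[Pathwise bound]\label{thm:upper}
Under Assumption~\ref{as:bids}, for every $\kappa<1$ and every integer $K\ge1$,
\[
R\le\left(\frac{e^{\delta_K}}{1-\kappa}+\frac1K\right)\tilde R+M(\delta_K).
\]
\end{theorem}

Since this holds for every realization, it applies to revenue accumulated up to a treatment-dependent stopping time, with $\sigma$ acting on the impressions up to that time.

\begin{remark}[The term $M$ is needed]
Take a single bidder with bid $e^{-D/N}$, replenishment $1/2$ and reserve $1$. If its pages alternate with blank pages, it buys all of them. If they come in pairs, it buys half.
\end{remark}

\subsection{Long-term revenue and treatment effect}

The lower bounds do not need adversarial traffic. In the next two theorems, expectations refer to any sufficiently large number $H$ of batches. With a positive reserve, the conclusions therefore also hold for the invariant distributions.

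\begin{theorem}[First price]\label{thm:first}
Fix $\kappa=0$, $C>1$ and $\epsilon>0$. There are integers $S$ and $L_0$ such that, for all $L\ge L_0$, $N\ge L_0L$ and $p\in[0,1/2]$, some batch market with reserve $p$ satisfies Assumption~\ref{as:bids} and
\[
\mathbb E\tilde R\le\left(1-\frac{(1-\epsilon)\log C}{\log(N/L)}\right)\mathbb ER.
\]
\end{theorem}

\begin{theorem}[Positive weight on the second price]\label{thm:second}
Fix $0<\kappa\le1$, $C>1$, $\epsilon>0$ and reserve prices $0<w<v\le1/2$. For every $N$, each of the following occurs in some batch market with $S=2$ and $L=3$ that satisfies Assumption~\ref{as:bids}.
\begin{enumerate}
\item[(a)] With reserve $w$, we have $\mathbb E\tilde R\le(1-\kappa+\kappa w+\epsilon)\,\mathbb ER$.
\item[(b)] Raising the reserve from $w$ to $v$ lowers $\mathbb ER$ by at least $cH$ and raises $\mathbb E\tilde R$ by at least $cH$, where $c>0$ depends only on $\kappa,v,w$.
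\end{enumerate}
\end{theorem}

In case (b), even exact knowledge of the permuted chains selects the wrong treatment.

\subsection{When the first-price error is small}

For equal scales we can determine the error up to an absolute constant, for every number of advertisers.

\begin{theorem}[Dependence on $m$ and $C$]\label{thm:equal}
Let $1\le C\le2$, $T\ge4$ and $m\ge2$. Let $\mathcal E_0(m)$ be the supremum defining $\mathcal E_0$, restricted to $m$ advertisers with $N_j=N$. Then
\[
\frac{\mu}{200}\le\mathcal E_0(m)\le6\mu,\qquad\text{where }\ \mu=\max_{1\le K\le m}\min\left(\delta_K,\frac1K\right).
\]
\end{theorem}

For $C=1$ and $\tau\le1$, the error is thus of order $\min(m\tau,\sqrt\tau)$. For fixed $C>1$, it grows like $C^m\tau$ until it reaches order $1/\log(1/\tau)$.

Large errors also require many close auctions. Call an impression \emph{close} if, in the original run, its highest bid is within a factor $e^{C\tau}$ of the second bid or of the reserve, on either side. Let $G$ be the sum of the highest bids on close impressions.

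\begin{proposition}[A bound from auction logs]\label{pr:logs}
Under Assumption~\ref{as:bids} with $\kappa=0$,
\[
e^{-C\tau}(R-G)\le\tilde R\le e^{C\tau}(R+G).
\]
\end{proposition}

The proofs are in Appendix~\ref{sec:proofs}. For the upper bounds, we count the payments that carry the gap between the two runs across a given level, and then choose a level near which little is spent. For the lower bounds, we build the row of levers and analyze it by drift inequalities.

\section{Related Works}

The permutation trick is due to \cite{yu}, and we know of no earlier bound on its error. Work on experiments under budgets \cite{basse,liu,liao} studies the effect of dividing traffic and budgets between treatments. We keep both whole and change only the order.

First-price pacing equilibria are essentially unique \cite{fppe}, whereas second-price ones need not be \cite{sppe}. Afiouni and Kroer \cite{ak} give conditions for multiplicative pacing to converge in stationary second-price markets. Autobidding dynamics can oscillate or be chaotic \cite{complex,chaos}, and \cite{complex} also simulates mixtures of the two prices. Some fragility at $\kappa=1$ is therefore to be expected. Our results give its exact size for every $\kappa$, and show that first-price revenue is only logarithmically stable. Like the welfare guarantees of \cite{gaitonde}, our upper bounds do not require convergence.

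The closest perturbation bound is that of Sharifnassab, Tsitsiklis and Golestani \cite{stg}. For the subgradient flow of a fixed piecewise linear convex function, they bound the deviation by a system-dependent constant times the cumulative perturbation. Our dynamics need not have a potential, and our bounds are uniform over systems. Balseiro et al.\ \cite{single} couple two runs of one pacing bidder, and Sarkar \cite{sarkar} bounds the overspend caused by stale budgets. The square-root rate for $C=1$ resembles the stability rate of nonsmooth gradient descent \cite{bassily}.

Several of our tools are borrowed. Choosing a light level among $K$ levels is a standard device in approximate matching \cite{azm}, and geometric levels recall the test functions of Yamada and Watanabe \cite{yw}. The quadratic drift argument is that of Max-Weight scheduling \cite{te}, where adversarial traffic is also known to build exponentially large queues \cite{lja}.

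\section{Discussions}

Our examples rely on near ties, and in the batch markets most scales $N_j$ are much larger than $N$. They show that large budgets and ergodicity do not justify the permutation trick, but not that the error is large on typical traffic. In a first-price market, Proposition~\ref{pr:logs} lets the publisher check this.

A publisher who runs the proxy bidders can also remove the error. Divide the sessions into epochs by order of arrival, long enough that epoch $k-2$ ends before epoch $k$ starts. Settle payments and replenishments by epoch, and compute all bids in epoch $k$ from the deficits after epoch $k-2$. By induction on $k$, no outcome depends on the interleaving. The cost is that bids use older budget information.

We leave open the error for $\kappa>0$ when $C=1$, and the error in auctions with several slots.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{A level-crossing inequality}

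A tilde marks the permuted run. Bids $y_i^j$, payments $a_i^j$ and prices $r_i$ are indexed by impression in both runs, with $r_i=0$ if impression $i$ is unsold. Deficits are indexed by step, and so is the amount $c_t^j\ge0$ of replenishment lost to the positive part in \eqref{eq:dyn}. Define
\[
x_i^j=\frac{\tilde D^j_{\sigma(i)}-D^j_i}{N_j},\qquad
d_i^j=\frac1{N_j}\sum_{t\le i}\bigl(\tilde a_t^j+\tilde c_t^j-a_t^j-c_t^j\bigr).
\]
The first is the gap between the deficits that impression $i$ meets in the two runs. The second is the gap obtained by booking all payments in the original order. By Assumption~\ref{as:bids}, whenever $j$ bids on impression $i$,
\begin{equation}\label{eq:ratio}
\log(y_i^j/\tilde y_i^j)\ \text{ lies between }x_i^j\text{ and }Cx_i^j.
\end{equation}

\begin{lemma}[Level crossing]\label{le:cross}
For all $i$ and $j$ we have $|d_i^j-x_i^j|\le\tau/2$, and $\tilde c_i^j=0$ if $d_i^j>\tau/2$. For every $\theta\ge\tau/2$,
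\[
\sum_i(\tilde a_i^j-a_i^j)\,\I{d_i^j>\theta}\ge0,\qquad
\sum_i(a_i^j-\tilde a_i^j)\,\I{d_i^j<-\theta}\ge0.
\]
\end{lemma}

\begin{proof}
We drop the superscript $j$. Summing \eqref{eq:dyn} in both runs gives
\[
N_jd_i-(\tilde D_{i+1}-D_{i+1})=\sum_{t\le i<\sigma(t)}\tilde a_t-\sum_{\sigma(t)\le i<t}\tilde a_t.
\]
Each sum has at most $T$ terms, so the right side lies in $[-TB,TB]$. A deficit moves by at most $B$ per step. Hence $N_j|d_i-x_i|\le TB+(T+1)B+B\le4TB$, which is the first claim. If $\tilde c_i>0$, then $\tilde D_{i+1}=0$, so $d_i\le\tau/2$. Likewise, $c_i>0$ implies $d_i\ge-\tau/2$.

Since $d_0=0$, convexity of $d\mapsto(d-\theta)^+$ gives
\[
0\le N_j(d_n-\theta)^+\le\sum_i N_j(d_i-d_{i-1})\I{d_i>\theta}\le\sum_i(\tilde a_i-a_i)\I{d_i>\theta}.
\]
The last claim follows in the same way from $d\mapsto(-d-\theta)^+$.
\end{proof}

Let $h_i$ be the value of $d_i^j$ for the winner $j$ of impression $i$ in the original run, and $\tilde h_i$ its value for the winner in the permuted run. Either is set to zero if there is no such winner. Summing the lemma over advertisers gives, for $\theta\ge\tau/2$,
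\begin{equation}\label{eq:cross}
\sum_i r_i\I{h_i>\theta}\le\sum_i\tilde r_i\I{\tilde h_i>\theta},\qquad
\sum_i\tilde r_i\I{\tilde h_i<-\theta}\le\sum_i r_i\I{h_i<-\theta}.
\end{equation}

\subsection{Upper bounds}

We use the levels $\theta_s=\delta_s+\tau/2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $0\le s<K$. Consider an impression that is sold in the original run with winning bid $y$, is not counted in $M(\delta_K)$, and has $h_i\le\theta_s$. Its winner $j$ has $x_i^j\le\delta_s+\tau$. By \eqref{eq:ratio}, this advertiser bids at least $e^{-\delta_{s+1}}y\ge p$ in the permuted run. So the impression is sold there too, to some $k$ with bid $\tilde y\ge e^{-\delta_{s+1}}y$.

This has two consequences. First, $r_i\le y\le e^{\delta_K}\tilde r_i/(1-\kappa)$. Second, $y_i^k\le y\le e^{\delta_{s+1}}\tilde y$, so \eqref{eq:ratio} gives $x_i^k\le\delta_{s+1}$, and hence $\tilde h_i\le\theta_{s+1}$. We bound the impressions with $h_i>\theta_s$ by \eqref{eq:cross}, and obtain
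\begin{align*}
R-M(\delta_K)&\le\sum_i\tilde r_i\I{\tilde h_i>\theta_s}+\frac{e^{\delta_K}}{1-\kappa}\sum_i\tilde r_i\I{\tilde h_i\le\theta_{s+1}}\\
&\le\frac{e^{\delta_K}}{1-\kappa}\tilde R+\sum_i\tilde r_i\I{\theta_s<\tilde h_i\le\theta_{s+1}}.
\end{align*}
The $K$ intervals $(\theta_s,\theta_{s+1}]$ are disjoint, so the last sum is at most $\tilde R/K$ for some $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:logs}]
Take $\theta=\tau/2$. Suppose that impression $i$ is sold in the original run, is not close, and has $h_i\le\theta$. As above, it is sold in the permuted run with $\tilde r_i\ge e^{-C\tau}r_i$. If $\tilde h_i>\theta$, the permuted winner $k$ is a different advertiser and $x_i^k>0$. Then $y_i^k\ge\tilde r_i\ge e^{-C\tau}r_i$, which makes $i$ close. So $\tilde h_i\le\theta$, and \eqref{eq:cross} gives $R\le e^{C\tau}\tilde R+G$.

Now suppose that $i$ is sold to $k$ in the permuted run and $\tilde h_i\ge-\theta$. Then $x_i^k\ge-\tau$, so $p\le\tilde r_i\le e^{C\tau}y_i^k$. Close impressions of this kind contribute at most $e^{C\tau}G$ to $\tilde R$. Any other is sold in the original run with $\tilde r_i\le e^{C\tau}r_i$. If it had $h_i<-\theta$, its original winner $j\ne k$ would have $x_i^j<0$. Then $r_i\le\tilde y_i^j\le\tilde r_i\le e^{C\tau}y_i^k$, and $i$ would be close. So $h_i\ge-\theta$, and \eqref{eq:cross} gives $\tilde R\le e^{C\tau}(R+G)$.
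\end{proof}

\begin{lemma}[Few advertisers]\label{le:few}
If $\kappa=0$ and all $N_j=N$, then $x_i^j\le\delta_m/C$ for all $i,j$. With zero reserve it follows that $R\le e^{\delta_m}\tilde R$.
\end{lemma}

\begin{proof}
We claim that $\sum_{j\in J}d_i^j\le\theta_{m-1}+\cdots+\theta_{m-|J|}$ for every $i$ and every set $J$ of advertisers. Suppose that this first fails at $i$. Take a smallest $J$ with the largest excess, and let $s=|J|\ge1$. Removing or adding one element shows that $d_i^k>\theta_{m-s}$ for $k\in J$, and $d_i^j\le\theta_{m-s-1}$ for $j\notin J$. Hence $x_i^k>\delta_{m-s}$ on $J$, and $Cx_i^j\le\delta_{m-s}$ off $J$.

The sum over $J$ increased at $i$, and $\tilde c_i^k=0$ on $J$. So the permuted winner belongs to $J$. By \eqref{eq:ratio}, its original bid exceeds $e^{\delta_{m-s}}\tilde r_i$, and no original bid from outside $J$ does. The original winner therefore belongs to $J$ and pays more than $\tilde r_i$. As the scales are equal, the sum over $J$ decreased, a contradiction.

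Singletons give $d_i^j\le\theta_{m-1}$, so $x_i^j\le\delta_{m-1}+\tau=\delta_m/C$. By \eqref{eq:ratio}, every original bid is at most $e^{\delta_m}$ times the permuted one.
\end{proof}

\subsection{Ladders}

A \emph{ladder} has advertisers $0,\ldots,K$ and page types called links $0,\ldots,K-1$. Put $u^j=D^j/N_j$ and $z^j=u^j/C^j$. On link $j$, advertiser $j$ bids $e^{-Cu^j}$, advertiser $j+1$ bids $e^{-u^{j+1}}$, and nobody else bids. Ties go to the lower index. Assumption~\ref{as:bids} holds, and the higher bidder on a link is the one with the smaller $z$.

In the batch markets below, $N_0=N$ and $N_j=N'$ for $j\ge1$. Unless called current, $u^j$ and $z^j$ denote values at the start of a batch; they are independent of that batch's sessions. Let $a^j$ and $\rho_j$ be the payment and replenishment of $j$ over the batch. We write $\av{\cdot}$ for the expectation averaged over the first $H\ge N'^2$ batches. Error terms refer to $N'\to\infty$, uniformly in $H$, with all other parameters fixed. For $j\ge1$, the current $u^j$ moves by $O(1/N')$ within a batch.

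\begin{lemma}[Drift]\label{le:drift}
Let $j\ge1$, and let $f\ge0$ be Lipschitz on $[0,\infty)$. In either run:
\begin{enumerate}
\item[(i)] if $f(0)=0$, then $\av{f(u^j)(a^j-\rho_j)}\ge-o(1)$;
\item[(ii)] if $f$ is integrable, then $\av{f(u^j)(a^j-\rho_j)}\le o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Over a batch, $F=N'\int_0^{u^j}f$ changes by $f(u^j)(a^j-\rho_j+c)+O(1/N')$, where $c\in[0,\rho_j]$ is the lost replenishment. In case (i), $c>0$ forces $u^j=O(1/N')$, so $f(u^j)c=O(1/N')$; and the total change of $F$ is nonnegative because $F$ starts at zero. In case (ii), $f(u^j)c\ge0$, and the total change of $F$ is at most $N'\int_0^\infty f=O(H/N')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Fix an integer $S>\max(6,12/\epsilon)$. Let $\ell=\lfloor L/(S+1)\rfloor$ and $z_*=\ell/(SN)$, and let $K$ be the least integer with $C^Kz_*\ge S^2$. Then $K\log C-\log(N/L)$ is bounded in terms of $S$ and $C$. For large $L_0$ we have $\ell\ge S$ and $K>S^2$.

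A session has a uniform type in $\{0,\ldots,K\}$. Type $j<K$ consists of $\ell$ pages of link $j$ followed by blank pages, and type $K$ is all blank. Each link thus has on average $\nu=S\ell/(K+1)$ pages per batch. Advertiser $0$ receives $1/S$ per step. The others receive $\rho_j=\nu$ for $1\le j<K$, and $\rho_K=\nu/S$. Let $\Lambda\ge0$ be the number of link pages in a batch minus its revenue, so that the mean revenue per batch is $K\nu-\av\Lambda$.

\emph{Original run.} Advertiser $0$ pays at most $S\ell$ in a batch and receives $L-\ell\ge S\ell$ during the closing blank rounds. It therefore starts every batch with deficit zero. If the batch has only one session of type $0$, the pages of link $0$ are $S$ steps apart, so advertiser $0$ meets each with deficit zero and wins it. The expected number of link-$0$ pages in batches with two or more such sessions is at most $\nu S/K$.

A page of link $j\ge1$ contributes at most $\min(z^j,z^{j+1})+o(1)$ to $\sum_{k\ge1}z^ka^k$. Summing Lemma~\ref{le:drift}(i) with $f(u)=u/C^j$ over $j\ge1$, and dividing by $\nu$, gives
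\[
\sum_{j=1}^{K-1}\av{(z^j-z^{j+1})^+}+\frac{\av{z^K}}S\le\frac SK\av{z^1}+o(1).
\]
Let $Z=\max_{j\ge1}z^j$. The left side is at least $\av Z/S$, and $K>S^2$, so $\av Z=o(1)$. Every link page has a bid of at least $1-C^KZ-o(1)$. As $p\le1/2$, it adds at most $2C^KZ+o(1)$ to $\Lambda$. Hence $\av\Lambda=o(1)$.

\emph{Permuted run.} Let $g^j=(1-z^j/z_*)^+$. A page of link $j$ with price $r$ contributes at least $rg^{j+1}-o(1)$ to $\sum_{k\ge1}g^ka^k$, unless advertiser $0$ wins it. The same holds if advertiser $0$ wins with current deficit at least $\ell/S$, because then $g^1=o(1)$.

The remaining payments of advertiser $0$ total at most $3\ell/S$ per session of type $0$. Indeed, the link pages of that session are consecutive, so it receives at most $\ell/S$ during them. At the last such payment its deficit is below $\ell/S$, so the earlier ones total less than $2\ell/S$; and the last is at most $1\le\ell/S$.

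Since $rg^{j+1}\ge g^{j+1}-(1-r)$, we conclude that
\[
\sum_{j=1}^K\av{g^ja^j}\ge\nu\sum_{j=1}^K\av{g^j}-\av\Lambda-\frac{3\nu}S-o(1).
\]
By Lemma~\ref{le:drift}(ii), the left side is at most $\nu\sum_{j=1}^{K-1}\av{g^j}+\nu/S+o(1)$. Thus $\av\Lambda\ge\nu(\av{g^K}-4/S)-o(1)$.

Each payment of advertiser $K$ is at most $e^{-u^K+o(1)}$, and $ue^{-u}\le1/e$. Lemma~\ref{le:drift}(i) with $f(u)=u$ therefore gives $\av{u^K}\le S$ for large $N'$. So $\av{g^K}\ge1-\av{u^K}/(C^Kz_*)\ge1-1/S$, and $\av\Lambda\ge\nu(1-5/S)-o(1)$.

For large $N'$ the two runs give $\mathbb E\tilde R/\mathbb ER\le1-(1-6/S)/K$. The theorem follows for large $L_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We may assume $N\ge C$. Take $K$ with $C^K\ge12N\log(1/w)$, a number $\gamma\in[0,1)$ to be chosen, and a small $\eta\in(0,w/5]$. Add to the ladder an advertiser $*$ who wins ties and receives $1$ per step, so that $u^*=0$ always. On a \emph{main} page, $*$ bids $e^{-u^*}=1$ and advertiser $K$ bids $e^{-u^K}$. On a \emph{cheap} page, $*$ alone bids $we^{-u^*}=w$.

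A session consists of two identical pages and then a blank one. The two pages are of link $j$ with probability $\eta^{j+2}$, blank with probability $\eta^2$, cheap with probability $\gamma$, and main otherwise. Advertiser $0$ receives $2/3$ per step, and $\rho_j=9\eta^{j+2}$ for $1\le j\le K$. Let the reserve be $p\in\{w,v\}$.

\emph{Original run.} Starting from zero, advertiser $0$ has deficit at most $4/3$ after four steps, and the two blank steps clear it. It wins every page of link $0$ unless both sessions use that link, which has probability $\eta^4$. A page of link $j\ge1$ contributes at most $z^j+o(1)$ to $\sum_{k=1}^Kz^ka^k$. Lemma~\ref{le:drift}(i) gives
\begin{equation}\label{eq:slack}
9\sum_{j=1}^K\eta^{j+2}\av{z^j}\le4\sum_{j=1}^{K-1}\eta^{j+2}\av{z^j}+4\eta^4\av{z^1}+o(1).
\end{equation}
Hence $\av{u^K}=o(1)$, and the mean price of a main page tends to $1$.

\emph{Permuted run.} Let $b_j=\min(C^j/(12N),\log(1/p))$. We show by induction on $j\ge1$ that $\av{\I{u^j<b}}=o(1)$ for every $b\in(0,b_j)$. Suppose that $u^j<b$ and that $N'$ is large. Then advertiser $j$ bids above the reserve on link $j-1$ throughout the batch. We claim that, outside an event of average probability $o(1)$ determined at the start of the batch, it wins a page in every session of that link.

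For $j=1$, suppose that advertiser $0$ wins the first page. It pays at least the bid of advertiser $1$, which is at least $e^{-1/12}>3/4$. At the next step its deficit is at least $1/12$, so it bids at most $e^{-b_1}$ and loses. For $j>1$, note that $b_j\le Cb_{j-1}$, and choose $b'\in(b/C,b_{j-1})$. By induction we may discard the event $u^{j-1}<b'$, and otherwise advertiser $j$ wins both pages. This proves the claim.

In these states, the conditional mean of $a^j$ is at least $2w\eta^{j+1}\ge\rho_j+\eta^{j+2}$. Lemma~\ref{le:drift}(ii) with $f(u)=(b-u)^+$ yields $\av{(b-u^j)^+}=o(1)$. As $b<b_j$ is arbitrary, the induction is complete. Since $b_K=\log(1/p)$, the mean price of a main page tends to $1-\kappa+\kappa p$.

\emph{Revenue.} Link and blank sessions have total probability at most $3\eta^2$. Up to $O(\eta^2)+o(1)$, with an absolute constant in the first term,
\[
\frac{\mathbb ER}{4H}=1-\gamma+\gamma w\I{p=w},\qquad
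\frac{\mathbb E\tilde R}{4H}=(1-\gamma)(1-\kappa+\kappa p)+\gamma w\I{p=w}.
\]
For (a), take $\gamma=0$. For (b), choose $\gamma$ with $(1-\gamma)\kappa(v-w)=2\gamma w$. Raising the reserve then changes the two expressions by $-\gamma w$ and $+\gamma w$, so $c=3\gamma w$ works for small $\eta$ and large $N'$.
\end{proof}

The example in the introduction has $\kappa=1$, $w=1/4$, $v=1/2$ and $\gamma=1/3$.

\begin{remark}[Pages that depend on the winner]\label{re:feedback}
The analysis of this ladder also holds for $\kappa=0$. Take $\gamma=0$, and change the main sessions as follows. The first page has zero reserve, a bid $\beta e^{-u^K}$ from $K$, and a bid $3\beta/4$ from $*$, where $0<2\beta<\eta^{K+2}$. On the second page $*$ alone bids $1$ if $K$ won the first, and otherwise that page is blank. The extra payments add at most $2\beta\av{z^K}$ to the right side of \eqref{eq:slack}, and do not affect the induction. Revenue per session is then $1-O(\eta^2)$ in the original order and $O(\eta^2)$ in the permuted order.
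\end{remark}

\subsection{Equal scales}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
If $\delta_m\le1/m$, Lemma~\ref{le:few} gives $\mathcal E_0(m)\le\delta_m\le\mu$. Otherwise let $K\le m$ be least with $\delta_K>1/K$, so that $\mu\ge1/K$. The case $K=1$ is trivial. For $K>1$, Theorem~\ref{thm:upper} applied with $K-1$ gives $\mathcal E_0(m)\le3/(K-1)\le6\mu$.

For the lower bound, rescale money so that $B=1$. Take a ladder with $1\le K<m$, equal scales and zero initial deficits. Add a link $K$ on which only advertiser $K$ bids, with bid $e^{-Cu^K}$. A \emph{stage of type $j$} consists of $T$ blank pages followed by $T$ pages of link $j$. Advertiser $j$ receives $1$ at each of the last $T$ steps, and there is no other replenishment. In the original run all deficits stay zero, and each stage earns $T$.

The permutation exchanges the two halves of each stage. Write $T-\lambda$ for the revenue of a stage in the permuted run, $D^j$ for the deficits in that run when the stage starts, and $\Psi=\sum_jjD^j$. We choose the types one at a time.

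If $D^{j+1}\le CD^j+T/2$ for some $j<K$, use type $j$. Let $a$ and $b$ be the payments of $j$ and $j+1$ in this stage. Comparing the bids at the last win of $j$, if there is one, gives $a\le b+T/2+1$. Since $a+b=T-\lambda$ and $T\ge4$, we get $b\ge T/8-\lambda/2$. So $\Psi$ changes by at least
\[
j(a-T)+(j+1)b=b-j\lambda\ge T/8-K\lambda.
\]
If there is no such $j$, then $D^K>(T/2)(1+\cdots+C^{K-1})$, and we use type $K$. All its prices are at most $e^{-\delta_K/16}$, so $\lambda\ge T(1-e^{-\delta_K/16})$, and $\Psi$ changes by at least $-K\lambda$.

By Lemma~\ref{le:few}, $\Psi$ stays bounded. One of the two cases occurs in at least half of the stages. Letting the number of stages grow, we obtain
\[
\mathcal E_0(m)\ge\frac12\min\left(\frac1{8K},\,1-e^{-\delta_K/16}\right)\ge\frac1{64}\min\left(\frac1K,\delta_K\right).
\]
The term $K=m$ of $\mu$ is at most three times the term $K=m-1$, because $\delta_m\le3\delta_{m-1}$.
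\end{proof}

\subsection{Proof of main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With zero reserve $M=0$, so Theorem~\ref{thm:upper} gives
\[
\mathcal E_\kappa\le\kappa+(e^{\delta_K}-1)+1/K,
\]
which is trivially true for $\kappa=1$ as well. Take
\[
K=\left\lfloor\frac{\log(1/\tau)-2\log\log(1/\tau)}{\log C}\right\rfloor.
\]
Then $\delta_K=O(1/\log^2(1/\tau))$, and both upper bounds follow.

For the lower bounds, rescale so that $B=1$, and note that $\mathbb E\tilde R\ge(1-\mathcal E_\kappa)\mathbb ER$ in any batch market with zero reserve and $(S-1)(L-1)\le T$. Part (a) follows from Theorem~\ref{thm:first} with $p=0$ and $L=\lfloor T/S\rfloor$, since $\epsilon$ is arbitrary.

For part (b), take the market of Theorem~\ref{thm:second}(a). Replace its reserve by a further advertiser who receives $1$ per step, bids $we^{-u}=w$ on link and main pages, and loses ties. The payments of the other advertisers are unchanged. The new one pays only on link pages, which adds $O(\eta^2)$ per batch. Letting $\eta$, $\epsilon$ and $w$ tend to zero gives $\mathcal E_\kappa\ge\kappa$.
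\end{proof}

\end{document}
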